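\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{^{\top}}
\newcommand{\one}{\mathbf 1}
\newcommand{\C}{\mathcal C}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Exact Linear Programs of Polynomial Size for\\ Minimax Linear Regulators with Nonnegative Running Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Linear Regulator problem for positive systems is solved by a linear program in which the plant fixes the constraint matrix and the cost enters the right-hand side. No such program was known under state-bounded disturbances, where the Isaacs equation is neither convex nor concave. This work constructs one. For every robustly stabilizable positive plant with rational matrices, a single linear program, built in polynomial time, returns the exact stabilizing solution of the Isaacs equation for all real costs with nonnegative running cost. The construction uses the recent polynomial-time algorithm for stochastic games as a black box. Its main step is independent of that algorithm: a continuous piecewise linear map with short rational pieces that can be evaluated in polynomial time at integer points is, at all real points, part of the optimizer of one linear program of polynomial size. The sign condition on the cost is sharp, in that any weakening of its disturbance term admits a scalar plant for which no such program of any size exists. For dissipative plants the condition can be dropped, and an explicit program is given whose size depends on the decay rate.
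\end{abstract}

\section{Introduction}
\subsection{Motivation}
Optimal control of a positive system with linear cost and input bounds $|u|\le Ex$ leads to an algebraic equation with one unknown per state, and this equation is solved by a linear program~\cite{Rantzer,LiRantzer}. Gurpegui, Jeeninga, Tegling and Rantzer~\cite{GJTR}, following the discrete-time work~\cite{GTR}, extended the theory to worst-case disturbances. They obtained a linear program when only unconstrained nonnegative disturbances are present. For state-bounded disturbances they proposed a fixed-point iteration, and they concluded by observing that a linear program is missing. The iteration converges only asymptotically, at a rate that can be exponentially slow in the length of the data. The scalability of the minimax theory therefore depends on this question.

The obstacle is familiar from stochastic games, which the minimax problem contains. The natural linear programs for such games are incorrect~\cite{Condon}. Known convex formulations use coefficients of exponential length, in the deterministic case~\cite{Schewe}, or semidefinite constraints~\cite{BLS}. Zhong and Ye~\cite{ZhongYe} study linear programming representations of robust Markov decision processes, with strongly polynomial bounds at a fixed discount factor. Very recently, quasipolynomial~\cite{OpenAI} and then polynomial~\cite{IJ} algorithms for stochastic games have appeared.

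Two gaps separate these algorithms from the program sought in~\cite{GJTR}. First, a positive system can create mass, so its Isaacs equation is not that of a stochastic game. It is of the type met in entropy games~\cite{AGGG}, whose complexity is left open in~\cite{AGKS}; see also~\cite{CLSS}. Second, an algorithm reads the digits of the cost, whereas the program must accept the cost itself, as a real vector on its right-hand side. Polynomial-time computations can be written as linear programs when the input is supplied in bits~\cite{ABTW}. Every continuous piecewise affine map is obtained from a parametric linear program~\cite{HGL}, but that construction grows with the number of pieces, which is exponential here. Small exact representations on real inputs have been found for particular problems, such as maximum flow~\cite{HS}; see~\cite{HL} for their relation to extended formulations.

This paper closes both gaps. Its contributions are the following.
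\begin{enumerate}[C1.]
\item For every rational, robustly stabilizable plant, one linear program of polynomial size solves the Isaacs equation exactly for all real costs with nonnegative running cost (Theorem~\ref{thm_main}). This result uses~\cite{IJ}.
\item If the disturbance term in the sign condition is weakened by any amount, such a program may fail to exist, whatever its size (Proposition~\ref{prop_sharp}).
\item For rational data and nonnegative running cost, the Isaacs equation reduces in polynomial time to discounted stochastic games (Theorem~\ref{thm_rational}).
\item Any algorithm that evaluates a continuous piecewise linear map with short rational pieces can be converted, with polynomial overhead, into a parametric linear program that is exact on all real inputs (Theorem~\ref{thm_rep}).
\item For dissipative plants and arbitrary real costs, there is an explicit program assembled from the linear program and the iteration of~\cite{GJTR}, with size depending on the decay rate (Theorem~\ref{thm_diss}).
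\end{enumerate}
Contributions C2--C5 do not depend on~\cite{OpenAI,IJ}. The program in C1 simulates Boolean circuits, and no claim is made about its practical efficiency.

\subsection{Problem Setup}
The problem studied in~\cite[Sec.~2.2]{GJTR} is
\begin{align}\label{problem}
&\inf_{\mu}\ \sup_{v}\ \int_0^\infty \left[s\T x+r\T u-\delta\T v\right]dt\notag\\
&\text{Subject to}\quad \dot x=Ax+Bu+Hv,\quad x(0)=x_0\in\R^n_+,\\
&\hphantom{\text{Subject to}}\quad u=\mu(x),\quad |u|\le Ex,\quad |v|\le Gx,\notag
\end{align}
with $u\in\R^m$ and $v\in\R^c$. We call $(A,B,E,H,G)$ the \emph{plant} and $\theta=(s,r,\delta)\in\R^d$, $d=n+m+c$, the \emph{cost}. Throughout, as in~\cite{GJTR},
\begin{equation}\label{metzler}
E\ge0,\qquad G\ge 0,\qquad A-|B|E-|H|G\ \text{ is Metzler},
\end{equation}
so the state stays nonnegative. The Isaacs equation of~\eqref{problem} is
\begin{equation}\label{isaacs}
f_\theta(p):=s+A\T p-E\T|r+B\T p|+G\T|H\T p-\delta|=0 .
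\end{equation}
The model of~\cite{GJTR} also has an unconstrained disturbance, with input matrix $F$ and penalty $\gamma$. It only adds the test $\gamma\ge F\T p$ and is omitted.

The running cost is nonnegative for all admissible $(x,u,v)$ exactly when $\theta$ lies in the cone
\[
\C=\{\theta:\ \sigma(\theta)\ge0\},\qquad \sigma(\theta):=s-E\T|r|-G\T|\delta| .
\]
This is stronger than the assumption $s\ge E\T|r|-G\T|\delta|$ of~\cite{GJTR}, and agrees with it when $\delta=0$. Proposition~\ref{prop_sharp} shows why it is needed.

The plant is \emph{robustly stabilizable} if
\[
f_0(\ell)=A\T\ell-E\T|B\T\ell|+G\T|H\T\ell|<0\quad\text{for some }\ell>0 .
\]
This says that, under a suitable admissible feedback, $\ell\T x$ is a Lyapunov function for all admissible disturbances.

The goal is a linear program
\begin{equation}\label{LP}
\text{Minimize}\ \ \pi\T z\qquad\text{Subject to}\ \ Mz\ge N\theta ,
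\end{equation}
where $M,N,\pi$ depend only on the plant, and where $n$ designated coordinates of the optimizer solve~\eqref{isaacs}. The program in~\cite[Sec.~3.2]{GJTR} for $G=H\T=0$ has this form.

\subsection{Notation and Preliminaries}
Inequalities, absolute values, minima, maxima, exponentials and logarithms act entrywise. We write $X_\pm=\max(\pm X,0)$, $\one$ for the all-ones vector and $\|\cdot\|$ for the maximum norm. A \emph{sign matrix} is a diagonal matrix $D$ with diagonal entries $\pm1$. It \emph{matches} a vector $g$ if $Dg=|g|$. Rational numbers are written in binary, and the size of a linear program includes the lengths of its coefficients.

The following result is used as a black box.
\begin{thm}[\cite{IJ}, with \cite{DaiGe,AM}]\label{thm_games}
The values of a turn-based discounted stochastic game with rational rewards, transition probabilities and discount factor can be computed exactly in deterministic polynomial time.
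\end{thm}
The preprint~\cite{IJ}, which builds on the extremal-prices method of OpenAI, approximates the values of concurrent stochastic mean-payoff games to any prescribed additive error in deterministic polynomial time. These games include simple stochastic games. For the latter, coarse approximation yields fine approximation~\cite{DaiGe}, and then exact values by rounding. Discounted turn-based games reduce to simple stochastic games~\cite{AM}. If~\cite{OpenAI} is used in place of~\cite{IJ}, the results that rely on Theorem~\ref{thm_games} hold with quasipolynomial time and size.

\section{The Linear Program of the Minimax Regulator}\label{sec_main}
\subsection{Existence and Sharpness}
\begin{thm}\label{thm_main}
There is a deterministic polynomial-time algorithm that, given a rational plant satisfying~\eqref{metzler}, decides whether it is robustly stabilizable. If it is, the algorithm outputs integer $M,N,\pi$ such that the following hold for every real $\theta\in\C$.
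\begin{enumerate}[(i)]
\item The program~\eqref{LP} has a unique optimizer. Its designated coordinates form the greatest nonnegative solution $p$ of~\eqref{isaacs}.
\item For some sign matrix $D$ matching $r+B\T p$, the feedback $u=-DEx$ drives the state to zero under all admissible disturbances and has worst-case cost $p\T x_0$. No policy with this stability property has a smaller worst-case cost.
\item If $\sigma(\theta)>0$, then every matching $D$ has these properties, $p$ is the only nonnegative solution of~\eqref{isaacs}, and $p\T x_0$ is the value of~\eqref{problem}.
\end{enumerate}
\end{thm}
The proof is completed at the end of Section~\ref{sec_real}.

\begin{rem}\label{rem_games}
The reliance on stochastic games cannot be avoided. In a simple stochastic game with discount factor $\lambda<1$, a position $i$ with successors $j,k$ contributes the equation
\[
0=-p_i+\tfrac\lambda2(p_j+p_k)+\epsilon_i\tfrac\lambda2|p_j-p_k|,
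\]
where $\epsilon_i=-1,0,1$ for the minimizer, chance and the maximizer. A terminal position contributes $0=s_i-p_i$. Together these equations form an instance of~\eqref{metzler}--\eqref{isaacs} with $r=\delta=0$ and $f_0(\one)<0$. Hence Theorem~\ref{thm_main} implies Theorem~\ref{thm_games}. These instances also show that $\one\T p$ is in general neither convex nor concave in $s$. It therefore cannot serve as the objective, as it does in~\cite{GJTR}.
\end{rem}

The next result shows that the sign condition is sharp. The assumption of~\cite{GJTR} corresponds to $\vartheta=-1$, and the cone $\C$ to $\vartheta=1$.
\begin{prop}\label{prop_sharp}
For every $\vartheta\in[-1,1)$ there is a rational, robustly stabilizable scalar plant with the following property. No program~\eqref{LP}, of any size, has optimizers whose designated coordinate always solves~\eqref{isaacs} for all costs with $s\ge E\T|r|+\vartheta\,G\T|\delta|$.
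\end{prop}
\begin{proof}
Take a rational $0<\varepsilon<(1-\vartheta)/2$, $A=\varepsilon-2$ and $B=E=H=G=1$. Then $f_0(1)<0$. Let $r=-2$, $\delta=1$ and $s\in[2+\vartheta,3]$. Equation~\eqref{isaacs} reads
\[
s=\begin{cases}1+(2-\varepsilon)p,&p\le1,\\ 3-\varepsilon p,&1\le p\le2,\\ (2-\varepsilon)p-1,&p\ge2.\end{cases}
\]
At $s=2+\vartheta$ the only solution is below $1$, and at $s=3$ it is above $2$. As $s$ increases, a continuous selection of solutions would thus reach $p=1$ before $p=2$. But these values require $s=3-\varepsilon$ and $s=3-2\varepsilon$, respectively. So no continuous selection exists.

Suppose there were a program as stated. Its optimal sets are convex and~\eqref{isaacs} has finitely many solutions, so the designated coordinate is a function of $s$. By complementary slackness and projection, the graph of this function is a finite union of closed segments. The function is therefore continuous, a contradiction.
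\end{proof}

\subsection{Solutions of the Isaacs Equation}
Fix $h>0$ with $A_0:=A-|B|E-|H|G+hI\ge0$. The iteration map of~\cite{GJTR} is $\Phi_\theta(p)=p+f_\theta(p)/h$. From $2\min(a,b)=a+b-|a-b|$ and $2\max(a,b)=a+b+|a-b|$ we get
\begin{align}\label{minmax}
h\Phi_\theta(p)=\sigma+A_0\T p&+2E\T\min\big(B_+\T p+r_+,\ B_-\T p+r_-\big)\notag\\
&+2G\T\max\big(H_+\T p+\delta_-,\ H_-\T p+\delta_+\big).
\end{align}
Thus $\Phi_\theta$ is monotone. For $\theta\in\C$ all constants in~\eqref{minmax} are nonnegative, so
\begin{equation}\label{subhom}
\Phi_\theta(p)\ge\sigma/h,\qquad \Phi_\theta(\lambda p)\le\lambda\Phi_\theta(p)-(\lambda-1)\sigma/h\qquad(p\ge0,\ \lambda\ge1).
\end{equation}
Under $u=-DEx$ and $v=D'Gx$, the system matrix is the Metzler matrix $A_{DD'}=A-BDE+HD'G$. The running cost is $s_{DD'}\T x$, where $s_{DD'}=s-E\T Dr-G\T D'\delta\ge\sigma$.

\begin{lem}\label{lem_structure}
Let $\theta\in\C$.
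\begin{enumerate}[(a)]
\item If $\sigma>0$, then~\eqref{isaacs} has at most one nonnegative solution. It has one if and only if the plant is robustly stabilizable.
\item If the plant is robustly stabilizable, then~\eqref{isaacs} has a greatest nonnegative solution $P(\theta)$. The map $P$ is continuous on $\C$, and for each $\theta$ there are sign matrices with $A_{DD'}$ invertible and
\begin{equation}\label{piece}
P(\theta)=-(A_{DD'}\T)^{-1}s_{DD'} .
\end{equation}
Moreover, statements (ii) and (iii) of Theorem~\ref{thm_main} hold for $p=P(\theta)$.
\end{enumerate}
\end{lem}
\begin{proof}
We begin with a comparison principle. Let $q,\bar q\ge0$ satisfy $f_\theta(q)\ge0\ge f_\theta(\bar q)$, and suppose that $\sigma>0$ or $f_\theta(\bar q)<0$. Then $\bar q>0$ by~\eqref{subhom}. If $\lambda=\max_i q_i/\bar q_i>1$, then $q\le\Phi_\theta(q)\le\Phi_\theta(\lambda\bar q)<\lambda\bar q$, which contradicts the choice of $\lambda$. Hence $q\le\bar q$. This gives uniqueness in (a). A solution $p\ge0$ with $\sigma>0$ satisfies $p>0$ and $f_0(p)\le f_\theta(p)-\sigma<0$, so the plant is robustly stabilizable.

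Conversely, let $\ell>0$ and $f_0(\ell)<0$. Then $f_\theta(t\ell)<0$ for large $t$, locally uniformly in $\theta$. The iterates of $\Phi_\theta$ from $t\ell$ decrease to a solution $P(\theta)\ge0$. By comparison and monotonicity, it dominates every $q\ge0$ with $f_\theta(q)\ge0$.

Let $\theta_k\to\theta$ in $\C$. The vectors $P(\theta_k)$ are bounded, and their limit points solve~\eqref{isaacs}, so these limit points are at most $P(\theta)$. For $0<\varepsilon<1$ and large $k$, the nonnegative constants $\sigma,r_\pm,\delta_\pm$ of $\theta_k$ are at least $1-\varepsilon$ times those of $\theta$. By~\eqref{minmax}, $f_{\theta_k}((1-\varepsilon)P(\theta))\ge0$, so $P(\theta_k)\ge(1-\varepsilon)P(\theta)$. This proves continuity.

Put $p=P(\theta)$, $g=r+B\T p$ and $e=H\T p-\delta$. Suppose first that $\sigma>0$ and that $D$ matches $g$. For every $D'$ we have $A_{DD'}\T p\le-s_{DD'}\le-\sigma$, and the first inequality is an equality when $D'$ matches $e$. As $p>0$, these matrices are Hurwitz, \eqref{piece} holds, and $p\T x$ decays exponentially under $u=-DEx$ for all admissible $v$. For general $\theta\in\C$, replace $s$ by $s+\varepsilon\one$ and let $\varepsilon\to0$ along a sequence on which $D,D'$ are constant. By continuity, \eqref{piece} holds and the stabilizing matrix $D$ matches $g$.

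Finally, along every admissible trajectory, \eqref{isaacs} gives the identity used in~\cite{GJTR},
\begin{align}\label{identity}
\int_0^T(s\T x+r\T u-\delta\T v)\,dt={}&p\T x_0-p\T x(T)\notag\\
&+\int_0^T(g\T u+|g|\T Ex)\,dt+\int_0^T(e\T v-|e|\T Gx)\,dt .
\end{align}
The first integral on the right is nonnegative and vanishes for $u=-DEx$. The second is nonpositive and vanishes for $v=D'Gx$ with $D'$ matching $e$. So $u=-DEx$ costs at most $p\T x_0$. Against this $v$, any policy costs at least $p\T x_0$ provided that $\liminf_T\|x(T)\|=0$. The proviso holds for stabilizing policies. If $\sigma>0$, it holds whenever the cost is finite.
\end{proof}

\section{The Case of Rational Costs}\label{sec_rational}
This section solves the equation for one rational cost.
\begin{thm}\label{thm_rational}
For rational plants satisfying~\eqref{metzler}, the following tasks reduce in deterministic polynomial time to solving turn-based discounted stochastic games: deciding robust stabilizability and, when it holds, computing $P(\theta)$ exactly for rational $\theta\in\C$.
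\end{thm}
In logarithmic coordinates, \eqref{minmax} is the operator of a stochastic game with a continuum of actions, as observed for entropy games in~\cite{AGGG}. We replace that continuum by a small finite game. A \emph{game circuit} is an acyclic circuit whose gates are rational constants, minima, maxima, additions of a rational constant, and rational convex combinations. The next lemma is proved in the Appendix.

\begin{lem}\label{lem_lse}
For each $k\ge1$ one can construct, in time polynomial in $k$, a game circuit that approximates $\log(e^x+e^y)$ within $2^{-k}$ on all of $\R^2$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm_rational}]
Assume first that $\sigma>0$. By Cramer's rule, we can compute a polynomially bounded integer $L\ge1$ such that $\sigma/h\ge e^{-L}\one$ and all vectors of the form~\eqref{piece} have entries and denominators at most $e^L$. Fix a rational $0<\varepsilon\le e^{-5L}/8$ of polynomial length.

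Delete the identically zero terms of~\eqref{minmax}. Then $x\mapsto\min(\log\Phi_\theta(e^x),L\one)$ is computed by constants, additions of constants, minima, maxima and the operation $\log(e^x+e^y)$. All these operations are nonexpansive in the maximum norm. Rounding the constants and applying Lemma~\ref{lem_lse} therefore gives a game circuit of polynomial size that approximates this map within $\varepsilon/2$. Let its last gates clip the outputs to $[-L,L]$, which does not increase the error.

Feed each output back to the corresponding input, and multiply the result of every gate by $1-\varepsilon'$, where $0<\varepsilon'<1$. The resulting equations are the optimality equations of a turn-based stochastic game with discount factor $1-\varepsilon'$. Its positions are the gates and an absorbing position of value zero, and its rewards come from the constants. Let $x\in[-L,L]^n$ be the values of the outputs. Every gate value is bounded by $L$ plus the sum of the moduli of the constants. So an $\varepsilon'$ of polynomial length makes the total effect of the factors $1-\varepsilon'$ on one pass through the circuit at most $\varepsilon/2$. Then $q=e^x$ satisfies
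\begin{equation}\label{approx}
e^{-\varepsilon}\min(\Phi_\theta(q),e^L\one)\le q\le e^{\varepsilon}\Phi_\theta(q),\qquad q\le e^L\one .
\end{equation}

Suppose that~\eqref{isaacs} has a solution $p\ge0$. If $\lambda=\max_jq_j/p_j>1$ is attained at $i$, then \eqref{subhom} and~\eqref{approx} give
\[
\lambda p_i\le e^\varepsilon\big(\lambda p_i-(\lambda-1)e^{-L}\big).
\]
If $\lambda=\max_jp_j/q_j>1$ is attained at $i$, then either $\Phi_\theta(q)_i\ge e^L$, so that $\lambda\le e^\varepsilon$, or
\[
\lambda q_i\le\Phi_\theta(\lambda q)_i\le\lambda e^\varepsilon q_i-(\lambda-1)e^{-L}.
\]
In every case $1-1/\lambda\le2\varepsilon e^{2L}$. Hence $\|p-q\|\le2\varepsilon e^{3L}\le e^{-2L}/4$, and continued fractions recover $p$ from a sufficiently accurate evaluation of $e^x$.

The algorithm attempts this recovery and tests whether the result is a nonnegative solution of~\eqref{isaacs}. It succeeds exactly when such a solution exists. For $\theta=(\one,0,0)$ this decides robust stabilizability, by Lemma~\ref{lem_structure}(a).

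It remains to treat $\sigma\ge0$ for a robustly stabilizable plant. On the convex set $\C$, the map $P$ is a continuous selection of the linear maps~\eqref{piece}. It is therefore Lipschitz, with a constant of polynomial length. Compute $P(s+\varepsilon''\one,r,\delta)$ for a sufficiently small $\varepsilon''>0$ of polynomial length, and recover $P(\theta)$ by continued fractions.
\end{proof}

\section{The Case of Real Costs}\label{sec_real}
We now pass from an algorithm to a single linear program. A map $P:\R^d\to\R^n$ has \emph{$\beta$-bit pieces} if for each $\theta$ we have $P(\theta)=q^{-1}L\theta$ for some integer $1\le q\le2^\beta$ and some integer matrix $L$ with entries of modulus at most $2^\beta$. The number of pieces may be exponential.

\begin{thm}\label{thm_rep}
Let $P:\R^d\to\R^n$ be continuous with $\beta$-bit pieces. Suppose that a given algorithm evaluates $P$ at integer points of length at most $t$ in time $\tau(t)$. Then one can construct integer $M,N,\pi$ such that, for every $\theta\in\R^d$, the program~\eqref{LP} has a unique optimizer, whose designated coordinates are $P(\theta)$. The construction is deterministic. Its time is polynomial in the length of the algorithm, $t_0$ and $\tau(t_0)$, where $t_0$ is a fixed polynomial in $d,n,\beta$.
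\end{thm}

A small program can extract only a few digits of $\theta$, and it can do so only continuously. The proof works around this by column generation. It collects short integer vectors that lie in the same linear piece as $\theta$, until $\theta$ lies exactly in their span.

\subsection{Staged Systems}
Split the variables of a system $Mz\ge N\theta$ into consecutive blocks, and attach each inequality to the last block that it involves. To \emph{evaluate} the system, give each block in turn the lexicographically least value allowed by its inequalities, with the earlier blocks fixed. The system is \emph{staged} if this is possible for every $\theta$. Linear combinations are computed by equality constraints, and $\max(a,b)$ by the block $z\ge a$, $z\ge b$. Minima and absolute values follow. The next lemma is the usual weighting of lexicographic objectives. The weights do not depend on $\theta$.

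\begin{lem}\label{lem_staged}
For every staged system there is a vector $\pi$ such that, for all $\theta$, the evaluation is the unique optimizer of~\eqref{LP}. For rational $M$, an integer $\pi$ can be computed in polynomial time.
\end{lem}
\begin{proof}
The evaluation $z^*$ is the lexicographically least feasible point, as is seen from the first block in which another feasible point differs from it. So every nonzero feasible direction at $z^*$ has a positive first nonzero entry. The cone of feasible directions is therefore pointed. Its extreme rays are spanned by vectors whose entries are, up to sign, minors of $M$. If $M$ is integer with minors of modulus at most $Z$, and $z$ has $S$ entries, then $\pi_i=(Z+1)^{S-i}$ has positive inner product with each of these vectors. For real $M$ there are still finitely many such vectors, so a sufficiently large base works.
\end{proof}

A staged system can also simulate Boolean circuits. A bit $\xi$ is \emph{stored at scale} $\mu\ge0$ if both $\mu$ and $\mu\xi$ have been computed. For bits at a common scale, conjunction is the minimum and negation is $\mu-\mu\xi$. When $\mu=0$, all signals are zero. Integers are encoded in two's complement with a fixed length, so that they are fixed linear forms in their bits.

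\subsection{Short Vectors in a Linear Piece}
Set
\[
\Lambda=2d\,4^\beta,\qquad U=2^{d^2}(2\Lambda)^d,\qquad\Gamma=2\Lambda U .
\]
Write $v\preceq\theta$ if $a\T\theta\le0$ implies $a\T v\le0$ for all $a\in\Z^d$ with $\|a\|_1\le\Lambda$. This relation is reflexive and transitive.

\begin{lem}\label{lem_linear}
Under the assumptions of Theorem~\ref{thm_rep}, for each $\theta$ there is a linear map that agrees with $P$ on $\{v:v\preceq\theta\}$.
\end{lem}
\begin{proof}
Consider an open chamber of the arrangement of all hyperplanes $a\T x=0$ with $a\in\Z^d$ and $0<\|a\|_1\le\Lambda$. Two distinct maps $L/q$ and $L'/q'$ differ at every point of the chamber, because a nonzero row of $q'L-qL'$ is such a vector $a$. By connectedness and continuity, $P$ equals one of these maps on the closure of the chamber. The point $\theta$ belongs to some closed chamber, and that chamber contains every $v\preceq\theta$.
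\end{proof}

The following is a truncated form of the decomposition of Frank and Tardos~\cite{FT}. The truncation makes it insensitive to rounding.
\begin{lem}\label{lem_FT}
Given $w\in\Z^d$, one can compute in polynomial time $v_1,\dots,v_d\in\Z^d$ with $\|v_j\|\le\Gamma^d$ such that
\begin{enumerate}[(a)]
\item $v_j\preceq x$ for all $j$ and all real $x$ with $\|x-w\|\le1$;
\item $\|w-\sum_j\alpha_jv_j\|\le\Gamma$ for some reals $\alpha_j$ with $|\alpha_j|\le\Gamma\|w\|$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $w_1=w$. While $\|w_i\|>\Gamma$, use simultaneous Diophantine approximation~\cite{LLL} to find, in polynomial time, an integer $1\le q_i\le U$ and $u_i\in\Z^d$ with
\[
\big\|\,q_iw_i/\|w_i\|-u_i\big\|\le1/(2\Lambda).
\]
Set $\lambda_i=\|w_i\|/q_i$ and $w_{i+1}=w_i-\lambda_iu_i$. Then $\|u_i\|\le U$, $\|w_{i+1}\|\le\lambda_i/(2\Lambda)$ and $2\Lambda<\lambda_i\le\|w\|$. Zero entries of $w_i$ stay zero, and an entry of largest modulus becomes zero. So the process stops after $k\le d$ steps. Let $v_j=\sum_{i\le j}\Gamma^{j-i}u_i$ for $j\le k$, and $v_j=0$ for $j>k$. Then $\|v_j\|\le\Gamma^d$, and (b) holds with $\alpha_j=\lambda_j-\Gamma\lambda_{j+1}$, where $\lambda_j=0$ for $j>k$.

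For (a), let $a\in\Z^d$, $\|a\|_1\le\Lambda$ and $a\T v_j>0$. Let $i$ be the first index with $a\T u_i\neq0$. Since $\Lambda U/(\Gamma-1)<1$, this term determines the sign of $a\T v_j$, so $a\T u_i\ge1$. Then $a\T w=\lambda_ia\T u_i+a\T w_{i+1}\ge\lambda_i/2>\Lambda$, and hence $a\T x>0$.
\end{proof}

\subsection{Exact Representation}
\begin{proof}[Proof of Theorem~\ref{thm_rep}]
By Lemma~\ref{lem_staged}, it suffices to construct a staged system that computes $P$. Put $V=2^\beta\Gamma^d$ and $W=d!\,V^d$. Let $\Delta$ be the least integer with $2^\Delta>4dW^{d+1}$, and set $T=(d+1)\Delta$ and $J=Td(d+1)$. Let $b$ be the least integer with $2^{b-1}\ge(2\Gamma+2)(1+J\Lambda V)+1$. The numbers $\log V$, $T$, $J$ and $b$ are polynomial in $d$ and $\beta$.

The system works in rounds $t=0,\dots,T$. It maintains a list of at most $J$ \emph{columns} $v_k$ with weights $\mu_k\ge0$, which is initially empty. The invariant is
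\begin{equation}\label{invariant}
v_k\in\Z^d,\qquad P(v_k)\in\Z^n,\qquad\|v_k\|\le V,\qquad v_k\preceq\theta,
\end{equation}
with the bits $\xi_{ki}$ of $(v_k,P(v_k))$ stored at scale $\mu_k$. A column of weight zero is regarded as the zero vector. Each round performs Steps 1--3, except that round $T$ performs only Step 1.

\emph{Step 1: projection.} Compute
\begin{equation}\label{project}
\rho=\min\Big\{\big\|\theta-\textstyle\sum_k\alpha_kv_k\big\|\ :\ |\alpha_k|\le\mu_k\Big\}
\end{equation}
together with a minimizer $\alpha$. This takes one block. Indeed, the inequalities
\[
|y_{ki}|\le\mu_k\xi_{ki},\qquad|\alpha_k-y_{ki}|\le\mu_k-\mu_k\xi_{ki}
\]
are linear in the new variables and the stored signals. They are equivalent to $|\alpha_k|\le\mu_k$ and $y_{ki}=\alpha_k\xi_{ki}$. So $\alpha_kv_k$ and $\alpha_kP(v_k)$ are fixed linear forms in $y$. Add the inequalities $|\theta-\sum_k\alpha_kv_k|\le\rho\one$ and list $\rho$ first. The other variables of the block are bounded, so the lexicographic minimum exists.

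The output of the system is $\sum_k\alpha_kP(v_k)$ in round $T$. If $\rho=0$ in that round, then the output equals $P(\theta)$, by~\eqref{invariant} and Lemma~\ref{lem_linear}.

\emph{Step 2: rescaling.} Put $\bar\mu_k=\min(\mu_k,\Lambda\rho)$ and
\begin{equation}\label{compress}
\theta'=\Big(\theta-\sum_k\alpha_kv_k\Big)+\sum_k\bar\mu_kv_k .
\end{equation}
This can be computed because $\bar\mu_k\xi_{ki}=\min(\mu_k\xi_{ki},\Lambda\rho)$. Clearly $\|\theta'\|\le(1+J\Lambda V)\rho$.

We claim that $\theta'\preceq\theta$. Let $a\in\Z^d$, $\|a\|_1\le\Lambda$ and $a\T\theta\le0$. Then every $a\T v_k$ is a nonpositive integer. If some $k$ has $a\T v_k\neq0$ and $\bar\mu_k=\Lambda\rho$, then $a\T\theta'\le\Lambda\rho-\Lambda\rho=0$. Otherwise $\bar\mu_k=\mu_k\ge\alpha_k$ whenever $a\T v_k\ne0$, and so $a\T\theta'\le a\T\theta\le0$.

\emph{Step 3: new columns.} Put $\eta=\rho/(2\Gamma+2)$ and $R=2^{b-1}\eta$. For each shift $l=0,\dots,d$ compute the vectors and the scalar
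\[
x^0=\theta'+\frac{l\eta}{d+1}\one,\qquad x^{i+1}=R\one-2|x^i|\quad(0\le i<b-1),\qquad\nu=\min_{i,j}|x^i_j| .
\]
If $\rho=0$, all of these vanish. Otherwise $\|x^0\|<R$. As a function of $x^0_j\in(-R,R)$, the entry $x_j^i$ is a triangle wave with slopes $\pm2^i$. The zeros of these $b$ waves are exactly the multiples of $\eta$ in $(-R,R)$. Therefore
\begin{equation}\label{nu}
\nu\ge\min_j\operatorname{dist}(x^0_j,\eta\Z).
\end{equation}
The signals $\min((x^i_j)_+,\nu)$ store the signs of the $x^i_j$ at scale $\nu$. If $\nu>0$, these signs form the Gray code of $w=\lfloor x^0/\eta\rfloor$. We have $\|w\|\le2^{b-1}$ and $\|\theta'/\eta-w\|\le1$.

Now simulate, at scale $\nu$, a Boolean circuit that decodes $w$, computes the $d$ vectors of Lemma~\ref{lem_FT}, and evaluates $P$ at each of them. The circuit then multiplies each pair $(v,P(v))$ by the common denominator of $P(v)$, which is at most $2^\beta$. By Lemma~\ref{lem_linear}, $P$ is positively homogeneous, so the result is again such a pair. Append these $d$ columns with weight $(d+1)2^b\Gamma\nu$. They satisfy~\eqref{invariant}, since $v\preceq\theta'\preceq\theta$ by Lemma~\ref{lem_FT}(a). After all shifts have been treated, double the weights of the columns from earlier rounds.

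Only fixed linear operations, maxima and the blocks of Step 1 were used. The system is thus staged, and its size is as claimed. Write $\rho_t$ and $\mu_k^t$ for the values in Step 1 of round $t$, with $\mu_k^t=0$ for columns not yet created. It remains to show that $\rho_T=0$.

\emph{The residual halves.} If $\rho_t=0$, then $\rho_{t+1}=0$. Let $\rho_t>0$. Each coordinate of $x^0$ is at distance less than $\eta/(2d+2)$ from $\eta\Z$ for at most one shift. By~\eqref{nu}, some shift has $\nu\ge\eta/(2d+2)$. Its columns have weight at least $2^{b-1}\Gamma\eta\ge\eta\Gamma\|w\|$. By Lemma~\ref{lem_FT}(b), an admissible combination of them lies within $\eta(\Gamma+1)=\rho_t/2$ of $\theta'$. By~\eqref{compress}, $\theta-\theta'=\sum_k(\alpha_k-\bar\mu_k)v_k$, and these coefficients are admissible for the doubled weights. Hence
\begin{equation}\label{halving}
\rho_{t+1}\le\rho_t/2 .
\end{equation}

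\emph{The residual reaches zero.} Suppose that $\rho_T>0$. Duality in~\eqref{project} gives
\begin{equation}\label{dual}
\rho_t=\max_{\|y\|_1\le1}\Big[y\T\theta-\sum_k\mu^t_k|y\T v_k|\Big].
\end{equation}
The objective and $\|y\|_1$ are linear on each cone cut out by the coordinate hyperplanes and the hyperplanes $y\T v_k=0$. The positive maximum is therefore attained on an extreme ray of such a cone. By Cramer's rule, there is a maximizer $y_t=a_t/\|a_t\|_1$ with $a_t\in\Z^d$ and $\|a_t\|_1\le W$.

For $t\ge1$, positivity of~\eqref{dual} and the doubling of the weights give $y_t\T\theta\ge2\sum_k\mu_k^{t-1}|y_t\T v_k|$. Inserting $y_t$ in~\eqref{dual} for round $t-1$ then yields $\rho_{t-1}\ge y_t\T\theta/2$. Thus
\[
0<\rho_t\le a_t\T\theta\le2W\rho_{t-1}.
\]
With~\eqref{halving}, this gives $0<a_{j\Delta}\T\theta\le4W2^{-\Delta}a_{i\Delta}\T\theta$ for $1\le i<j\le d+1$. The $d+1$ vectors $a_{i\Delta}$ satisfy a nontrivial integer relation with coefficients of modulus at most $W^d$. Multiply this relation by $\theta$, and let $i$ be the first index with a nonzero coefficient. Then
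\[
a_{i\Delta}\T\theta\le dW^d\cdot4W2^{-\Delta}\,a_{i\Delta}\T\theta<a_{i\Delta}\T\theta,
\]
a contradiction.
\end{proof}

\begin{rem}
Shifted copies are a standard remedy for the discontinuity of digit extraction; see for example~\cite{DGP}. In the construction above, a bad shift produces correct columns of small weight, so no averaging or voting is needed. The termination argument is related to Radzik's analysis of the discrete Newton method~\cite{Radzik}.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Robust stabilizability is decided by Theorems~\ref{thm_games} and~\ref{thm_rational}. If it holds, extend $P$ from $\C$ to $\R^d$ by first replacing $s$ with $\max(s,E\T|r|+G\T|\delta|)$. By Lemma~\ref{lem_structure}(b) and Cramer's rule, the extension is continuous and has $\beta$-bit pieces, with $\beta$ polynomial in the length of the plant. By Theorems~\ref{thm_games} and~\ref{thm_rational}, it can be evaluated at integer points in polynomial time. Theorem~\ref{thm_rep} gives (i). Statements (ii) and (iii) are part of Lemma~\ref{lem_structure}(b).
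\end{proof}

\section{The Case of Dissipative Plants}\label{sec_diss}
Call the plant \emph{dissipative} if, for some $\ell>0$ and $\alpha>0$,
\begin{equation}\label{diss}
A\T\ell+E\T|B\T\ell|+G\T|H\T\ell|\le-\alpha\ell .
\end{equation}
Put $\kappa=h/\alpha$ and $\|p\|_\ell=\max_i|p_i|/\ell_i$. The matrices $I+A_{DD'}\T/h$ are nonnegative and map $\ell$ to at most $(1-1/\kappa)\ell$. Hence $\kappa\ge1$ and, for every real $\theta$, the map $\Phi_\theta$ is a monotone contraction with factor $1-1/\kappa$ in $\|\cdot\|_\ell$. So~\eqref{isaacs} has a unique solution $p\in\R^n$. All admissible trajectories decay exponentially, and~\eqref{identity} shows that $p\T x_0$ is the value of~\eqref{problem}.

For $y\in\R^c$, let $Q(y)$ be the optimal $q$ in
\begin{align}\label{oneplayer}
&\text{Maximize}\ \ \one\T q\ \text{ over }q\in\R^n,\ \zeta\in\R^m,\ \xi\in\R^c\notag\\
&\text{Subject to}\ \ s+G\T|y|+A\T q\ge E\T\zeta+G\T\xi,\\
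&\hphantom{\text{Subject to}}\ \ |r+B\T q|\le\zeta,\qquad|H\T q-\delta-y|\le\xi .\notag
\end{align}
This is the linear program of~\cite{GJTR}, with free $q$, in which the disturbance is treated as a second control with shifted prices.

\begin{thm}\label{thm_diss}
Let a real plant satisfy~\eqref{metzler} and~\eqref{diss}, and let $K=\lceil\kappa\log(4\kappa)\rceil$. For every $\theta\in\R^d$, the recursion
\begin{equation}\label{recursion}
p_0=0,\qquad p_{k+1}=\Phi_\theta^K\big(Q(2H\T p_k-2\delta)\big)
\end{equation}
reaches the exact solution of~\eqref{isaacs} at $p_{c+1}$. Consequently, one program~\eqref{LP} solves~\eqref{isaacs} for all real costs. It consists of $(c+1)(K+1)$ groups of $O(d)$ variables and inequalities, each group having the sparsity of the plant.
\end{thm}
The proof settles one disturbance channel per round. A similar count underlies the analysis of strategy iteration at a fixed discount factor~\cite{HMZ}; see also~\cite{ZhongYe}. The shift $y$ replaces the discontinuous choice of a strategy.
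\begin{proof}
The feasible $q$ in~\eqref{oneplayer} are those with $f^y(q)\ge0$, where
\[
f^y(q)=s+A\T q-E\T|r+B\T q|+G\T\big(|y|-|H\T q-\delta-y|\big).
\]
The map $q\mapsto q+f^y(q)/h$ also has linear parts $I+A_{DD'}\T/h$, so it is a monotone contraction with factor $1-1/\kappa$. Its fixed point is the greatest feasible $q$, which is $Q(y)$. With $e=H\T p-\delta$, it follows that
\begin{equation}\label{Qerror}
\|p-Q(y)\|_\ell\le\alpha^{-1}\|f^y(p)\|_\ell=\alpha^{-1}\big\|G\T(|e|+|e-y|-|y|)\big\|_\ell .
\end{equation}
The entry $|e_j|+|e_j-y_j|-|y_j|$ lies in $[0,2|e_j|]$, and it vanishes if $e_j$ lies between $0$ and $y_j$.

Let $m_j=|e_j|/(|H|\T\ell)_j$, with $m_j=\infty$ for a zero column of $H$. Put $\rho_k=\|p-p_k\|_\ell$ and $I_k=\{j:m_j<2\rho_k\}$. Let $m^*$ be the largest $m_j$ with $j\in I_k$, or zero if $I_k$ is empty. For $y=2H\T p_k-2\delta$ and $j\notin I_k$ we have $|y_j-2e_j|\le|e_j|$, so the $j$th entry vanishes. Also $G\T|H|\T\ell\le A\T\ell+h\ell\le h\ell$. Hence~\eqref{Qerror} is at most $2\kappa m^*$, and
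\[
\rho_{k+1}\le(1-1/\kappa)^K\,2\kappa m^*\le m^*/2 .
\]
If $I_k$ is empty, then $p_{k+1}=p$ and $I_{k+1}$ is empty. Otherwise $I_{k+1}$ is a proper subset of $I_k$. Therefore $p_{c+1}=p$.

Each application of $\Phi_\theta$, and the computation of $|y|$, uses only linear operations and absolute values. Each program~\eqref{oneplayer} is one block, with variables ordered as $(-q,\zeta,\xi)$. So~\eqref{recursion} is the evaluation of a staged system, and Lemma~\ref{lem_staged} applies.
\end{proof}

For rational plants, Theorem~\ref{thm_games} removes the dependence on $\kappa$.
\begin{cor}\label{cor_diss}
For a rational plant satisfying~\eqref{metzler} and~\eqref{diss}, a program~\eqref{LP} that solves~\eqref{isaacs} for all $\theta\in\R^d$ can be constructed in polynomial time.
\end{cor}
\begin{proof}
The solution is continuous in $\theta$ and has the form~\eqref{piece}. A rational $\ell>0$ that makes the left side of~\eqref{diss} negative is found by linear programming. Then $f_\theta(q-t\ell)=f_{\theta_t}(q)$, where $\theta_t=(s-tA\T\ell,\ r-tB\T\ell,\ \delta+tH\T\ell)$. For integer $\theta$, we have $\theta_t\in\C$ for some $t$ of polynomial length. So Theorems~\ref{thm_games} and~\ref{thm_rational} evaluate the solution in polynomial time, and Theorem~\ref{thm_rep} applies.
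\end{proof}

\section{Example: Water Network with Cycles}
Consider a variant of the river model of~\cite{GJTR} on a directed graph with $n$ reservoirs. Cycles are allowed, and at most two channels leave each reservoir. Reservoir $i$ loses water at rate $\alpha x_i$. A channel $k$ that leaves $i$ carries the flow $\beta x_i-u_k+v_k$, where $|u_k|\le\zeta_ux_i$ is set by a dam and $|v_k|\le\zeta_vx_i$ is an uncertain leak. Take $\alpha=3$, $\beta=10$, $\zeta_u=6$ and $\zeta_v=3$.

Condition~\eqref{metzler} holds because $\beta\ge\zeta_u+\zeta_v$. The channels conserve water, so $B\T\one=H\T\one=0$ and $A\T\one=-\alpha\one$. Thus~\eqref{diss} holds with $\ell=\one$. We may take $h=\alpha+2(\beta+\zeta_u+\zeta_v)=41$, which gives $K=55$ for every network size. Theorem~\ref{thm_diss} yields one linear program with $O(n^2)$ nonzero constraint coefficients. Its optimizer gives the exact minimax cost vector, and hence the optimal dam settings, for all prices $(s,r,\delta)$. A change of prices alters only the right-hand side. Since the objective weights of Lemma~\ref{lem_staged} span many orders of magnitude, a numerical implementation should solve the blocks in sequence, as in~\eqref{recursion}.

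\section{Conclusions}
The question about linear programming raised in~\cite{GJTR} has a two-part answer. For rational, robustly stabilizable plants and nonnegative running cost, the minimax regulator is given exactly by a linear program of polynomial size, with the cost on the right-hand side. This rests on the polynomial-time solvability of stochastic games, which the result in turn implies. Under the weaker sign condition of~\cite{GJTR} no such program exists in general, although one does exist for every dissipative plant.

Two questions remain. The first is whether the program of Theorem~\ref{thm_main} can be made as explicit as that of Theorem~\ref{thm_diss}. The second is the complexity of computing the minimal solution of~\eqref{isaacs} when the plant is not dissipative and the running cost can be negative. Proposition~\ref{prop_sharp} excludes a program of the form~\eqref{LP} in that case, but it does not exclude an efficient algorithm.

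\appendix
\section{Proof of Lemma~\ref{lem_lse}}
The proof uses folding to gain exponential accuracy, as in~\cite{BTN}, through the squaring construction of Yarotsky~\cite{Yarotsky}. The additional task is to avoid subtraction and amplification, which game circuits do not have.

Using a minimum and a maximum, we may assume that $x\le y$. Replace $x$ by $\max(x,y-k-2)$, which changes $\log(e^x+e^y)$ by at most $e^{-k-2}$. Now $t=x-y\in[-k-2,0]$.

\emph{Signed operations.} Say that a function $g(t)$ is available with \emph{gain} $\omega>0$ if the circuit has gates for both
\[
g^\pm=\frac{x+y}2\pm\frac{g(t)}{2\omega}.
\]
The function $t$ is available with gain $1$, through the gates $x$ and $y$. If $g$ has gain $\omega$, then so does $|g|$, through $\max(g^+,g^-)$ and $\min(g^+,g^-)$. If the $g_i$ have gains $\omega_i$, then a rational combination $g=c_0+\sum_ic_ig_i$ is available with any positive rational gain $\omega\ge\sum_i|c_i|\omega_i$. To obtain $g^\pm$, give weight $|c_i|\omega_i/\omega$ to $g_i^\pm$ if $c_i\ge0$ and to $g_i^\mp$ otherwise, give the remaining weight to $(x+y)/2$, and add $\pm c_0/(2\omega)$. In particular, clipping to $[0,1]$, given by $\operatorname{clip}(g)=(1+|g|-|g-1|)/2$, preserves the gain.

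\emph{Powers.} Let $z\in[0,1]$ have gain $\omega$. The functions $\tau_0=z$ and $\tau_{i+1}=1-|2\tau_i-1|$ have gains $2^i\omega$, and $z^2=z-\sum_{i\ge1}4^{-i}\tau_i$ by~\cite{Yarotsky}. Truncation after $K$ terms gives $z^2$ with error at most $4^{-K}/3$ and gain $2\omega$. For $z,z'\in[0,1]$, the identity
\[
zz'=\big((z+z')/2\big)^2-\big(|z-z'|/2\big)^2
\]
then gives the product with error at most $4^{-K}$ and gain $2(\omega+\omega')$. Multiplying repeatedly by $z$ and clipping gives $z^j$ with error at most $j4^{-K}$ and gain $4^{j-1}\omega$.

\emph{Local expansions.} Let $a$ range over the multiples of $1/32$ in $[-k-2,0)$. Put $q_a=e^a/(1+e^a)\le1/2$ and
\[
\psi_a(u)=\log\big(1+q_a(e^u-1)\big)-q_au=\sum_{j\ge2}c_{aj}u^j .
\]
Then $\log(1+e^t)=\log(1+e^a)+q_a(t-a)+\psi_a(t-a)$. For complex $|u|\le1/2$ we have $|e^u-1|\le2/3$, so the logarithm in $\psi_a$ has modulus at most $q_a$. Cauchy's estimate gives $|c_{aj}|\le2^jq_a$.

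Let $z_a=\operatorname{clip}(32(t-a))$, which has gain $32$. The function $\psi_a$ is convex with its minimum at zero. So $\psi_a(z_a/32)\le\psi_a(t-a)$, with equality for $t\in[a,a+1/32]$. Consequently
\[
\log(e^x+e^y)=\max_a\Big[\frac{x+y}2+\frac{g_a(t)}2\Big],
\]
where
\[
g_a(t)=2\log(1+e^a)-2q_aa-(1-2q_a)t+2\sum_{j\ge2}c_{aj}32^{-j}z_a^j .
\]
Truncate the series at $j=K$, insert the approximate powers, and round all coefficients toward zero to multiples of $2^{-K}$. This can be done in time polynomial in $k$ and $K$, up to a further error $2^{-K}$ per coefficient that does not increase its modulus. The total error is $O((k+K)2^{-K})$. The result is available with gain $1$, because
\[
(1-2q_a)+2\sum_{j\ge2}q_a16^{-j}\cdot32\cdot4^{j-1}=1-\tfrac23q_a\le1 .
\]
Each bracket in the maximum is thus approximated by a gate. Taking $K$ to be a sufficiently large constant multiple of $k$ completes the proof.\qed

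\end{document}
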